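# One Permutation for Varying Query Sets: An Application to Crowd-Sourced Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular optimization with varying query sets, a random set of queries is available at each step and the learner asks one of them. The greedy policy is near-optimal, but it ranks the queries anew at every step. We ask how much is lost if one ranking is posted in advance and never revised. For a monotone submodular set function and $k$ steps of i.i.d. availability, we show that a single ranking achieves a $1-(1-1/k)^k$ fraction of the best selection in hindsight, and that this factor is exact. The factor $1-1/e$ can be reached, up to a small additive error, in polynomial time from samples. The proof turns an output theorem for multi-class queues into a rounding scheme. We also compare with policies that react to the answers. In multi-label learning, one ranking attains half of the optimal Gibbs error under every prior. For any adaptive submodular utility on $n$ queries, $O(\epsilon^{-2}\log n)$ rankings give a factor of $1-1/e-\epsilon$.

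## 1. Introduction

Many information gathering problems amount to maximizing a submodular utility with a limited number of queries (Golovin and Krause, 2011). In crowd sourcing, which queries can be asked depends on which worker shows up. Fern et al. (2017) model this by drawing the available queries i.i.d. at each step. They prove that $l$ greedy steps earn a $1-e^{-l/k}$ fraction of the optimal $k$-step value. Their analysis rests on *permutation policies*, which order all the queries and ask the first one available.

Those policies choose a new permutation after every query. Yet a permutation is also a mechanism in its own right. A requester can post one ordered list of tasks, and each worker can do the first remaining task within their expertise and cross it off. Workers need not report their expertise, and no model is consulted while they work. How good is the best such list?

The difficulty is that a list cannot demote a query that has become redundant. It must also give the same priorities to all workers, who compete for the top entries, so that its selections are correlated in a complicated way.

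Our main contribution is to show that one list nevertheless retains the greedy guarantee. For every monotone submodular set function, some permutation earns in $l$ steps a $1-(1-1/k)^l$ fraction of the $k$-step optimum in hindsight, and no larger factor is possible (Theorem 8). The key idea is to allow repeated entries in the list and to regard it as a queue. If the queue starts in equilibrium, then the entries removed by successive workers are exactly independent, with any feasible frequencies we choose. Erasing the repetitions only helps. We then give a polynomial-time algorithm (Theorem 10), determine the cost of not knowing the horizon (Theorem 11), and treat benchmarks that adapt to the answers (Theorems 12 and 14).

Two lines of work on online matching are closely related. The first uses a fixed random order but requires an additive utility. It achieves $1-1/e$ under adversarial arrivals (Karp et al., 1990; Aggarwal et al., 2011), and more for unit weights under random arrivals (Mahdian and Yan, 2011). The second allows submodular utilities but gives up the fixed order. Kapralov et al. (2013) obtain $1-1/e$ for i.i.d. welfare maximization by recomputing marginal values. Dickerson et al. (2019) obtain $(1-1/e)^2$ asymptotically, for more general utilities on edges, with a separate sampling rule for each type of arrival. To the best of our knowledge, no constant factor was known for a single order and a general monotone submodular utility.

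The equilibrium property that we use is known. It extends the theorem of Burke (1956), and was proved for order independent queues by Berezner et al. (1995); see Gardner and Righter (2020, Theorem 3.3). Adan et al. (2018) prove a counterpart for first-come-first-served matching, and conjecture that the normalizing constant of their equilibrium is hard to compute. What we add is its use for rounding, together with a way to obtain its guarantee in polynomial time without computing that constant or bounding a mixing time.

## 2. Submodular Optimization with a Fixed Permutation

We first review the model and the value of independent random queries. We then show that a fixed permutation can simulate such queries, derive the main theorem, and extend it in three directions.

### 2.1. Varying Query Sets

Let $Q$ be a set of $n$ queries. A query may be a single item or a set of items answered together. At step $t$ the learner may ask one query from a set $C_t\subseteq Q$.

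**Assumption 1** The sets $C_1,C_2,\dots$ are i.i.d. with distribution $P_c$ and are independent of the answers.

The *blank* $\bot$ stands for asking nothing, and is omitted whenever we form a set of queries. For a permutation $\mu$ of $Q$, let $\sigma(\mu,C)$ be the first element of $C$ in $\mu$, with $\sigma(\mu,\emptyset)=\bot$. Unless stated otherwise, the utility $g:2^Q\to\mathbb R_{\ge0}$ is monotone and submodular with $g(\emptyset)=0$. We write $g(q|S)=g(S\cup\{q\})-g(S)$.

**Definition 1** *The* fixed permutation policy *$\mu$ asks $\sigma(\mu,C_t\setminus S_{t-1})$ at step $t$, where $S_t$ is the set of queries asked up to step $t$. Its value for horizon $l$ is $V_g(\mu,l)=\mathbb E[g(S_l)]$.*

**Definition 2** *The* optimum in hindsight *is $\mathrm{OPT}_g(k)=\mathbb E\big[\max\{g(\{q_1,\dots,q_k\}):q_t\in C_t\cup\{\bot\}\}\big]$.*

Let $\rho(A)=\Pr(C\cap A\ne\emptyset)$ for $C\sim P_c$, and write $x(A)=\sum_{q\in A}x_q$.

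**Definition 3** *The set of* feasible rates *is $\mathcal P=\{x\in\mathbb R_{\ge0}^Q: x(A)\le\rho(A)\text{ for all }A\subseteq Q\}$. A* draw *from $x\in\mathcal P$ equals $q$ with probability $x_q$ and $\bot$ with probability $x_\bot=1-x(Q)$. The set of queries in $l$ independent draws is denoted by $R_l(x)$.*

Each permutation gives a vector $x^\mu\in\mathcal P$, where $x^\mu_q=\Pr(\sigma(\mu,C)=q)$. For weights $a\in\mathbb R_{\ge0}^Q$, let $h(a)=\mathbb E[\max_{q\in C}a_q]$, with $\max\emptyset=0$. Every $x\in\mathcal P$ satisfies

$$\langle x,a\rangle=\int_0^\infty x(\{q:a_q>\tau\})\,d\tau\le\int_0^\infty\rho(\{q:a_q>\tau\})\,d\tau=h(a),\tag{1}$$

and equality holds for $x^\mu$ when $\mu$ sorts the queries by decreasing weight.

Suppose that a random set $S^*$ is formed, in any manner, by taking at most one query from each of $C_1,\dots,C_k$. Its *rate vector* $x^*_q=\Pr(q\in S^*)/k$ lies in $\mathcal P$, because $|S^*\cap A|$ is at most the number of sets $C_t$ that meet $A$. The following argument is standard.

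**Lemma 4** *The rate vector $x^*$ of the optimum in hindsight satisfies $\mathbb E[g(R_l(x^*))]\ge(1-(1-1/k)^l)\,\mathrm{OPT}_g(k)$ for all $l$.*

**Proof** For a fixed set $S$ we have $g(S^*)\le g(S)+\sum_{q\in S^*}g(q|S)$. Taking expectations,

$$k\sum_q x^*_q\,g(q|S)\ge \mathrm{OPT}_g(k)-g(S).\tag{2}$$

Hence the expected gap to $\mathrm{OPT}_g(k)$ after a draw is at most $1-1/k$ times the gap before it. ■

### 2.2. Simulating Independent Draws

A *word* is a finite or infinite sequence $w=w_1w_2\cdots$ over $Q\cup\{\bot\}$. At step $t$, the *word process* deletes the first remaining letter that belongs to $C_t\cup\{\bot\}$. We call this letter $D_t$. Let $\mu(w)$ order the queries by their first occurrences in $w$, with the absent queries last.

**Lemma 5** *If $w$ has at least $l$ blanks, then for all $C_1,\dots,C_l$ the policy $\mu(w)$ has asked every query among $D_1,\dots,D_l$ by step $l$. This also holds if an arbitrary set $S_0$ was asked beforehand.*

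**Proof** We use induction on $t$. Suppose that $D_t$ is a query outside $S_{t-1}$. By the induction hypothesis, no occurrence of a query outside $S_{t-1}$ was deleted before step $t$. The first occurrences of all queries in $C_t\setminus S_{t-1}$ are therefore still present, and the deleted letter is the earliest of them. Thus $D_t=\sigma(\mu(w),C_t\setminus S_{t-1})$. ■

We now look for a random word whose deleted letters are independent. A word of independent letters does not have this property, since rarely available queries tend to be passed over. We compensate by favoring words that begin with such queries.

Fix $0<\delta<1$ and $x\in(1-\delta)\mathcal P$, and let $\nu$ be the law of an infinite word of independent draws from $x$. Put $\rho(A)=1$ if $\bot\in A$, and define

$$W(w)=\prod_{i\ge1}\frac1{\rho(\{w_1,\dots,w_i\})},\qquad Z=\mathbb E_\nu[W].$$

Every letter of positive probability has positive availability, and all factors from the first blank onward equal 1. Hence $1\le W<\infty$ almost surely. Part (b) of the next lemma is a discrete-time form of the partial balance identity of Berezner et al. (1995). We prove it in the form we need.

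**Lemma 6** *(a) $Z\le\delta^{-n}$. (b) Let $\tilde\nu$ have density $W/Z$ with respect to $\nu$. If the initial word is drawn from $\tilde\nu$, independently of the sets $C_t$, then $D_1,D_2,\dots$ are independent draws from $x$.*

**Proof** We consider only letters of positive probability. For (a), group the words by the sequence $q_1,\dots,q_j$ of distinct queries before the first blank, in order of first occurrence. With $A_i=\{q_1,\dots,q_i\}$,

$$Z=x_\bot\sum_{j\ge0}\ \sum_{q_1,\dots,q_j}\ \prod_{i=1}^j\frac{x_{q_i}}{\rho(A_i)-x(A_i)}\tag{3}$$

$$\le\sum_{A\subseteq Q}\Big(\frac{1-\delta}{\delta}\Big)^{|A|}=\delta^{-n}.\tag{4}$$

In Equation 3, the first occurrence of $q_i$ contributes $x_{q_i}/\rho(A_i)$, and the run of letters from $A_i$ after it contributes a geometric series with ratio $x(A_i)/\rho(A_i)$. Equation 4 uses $\rho(A_i)-x(A_i)\ge x(A_i)\delta/(1-\delta)$. It also uses that the products $\prod_i x_{q_i}/x(A_i)$ sum to 1 over the orderings of a set $A$. Indeed, they are the probabilities of picking $q_j,q_{j-1},\dots,q_1$ from $A$ without replacement, in proportion to $x$.

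For (b), fix a letter $z$ and a word $w$, and let $w^{(i)}$ be $w$ with $z$ inserted after its first $i\ge0$ letters. Put $r_i=\rho(\{w_1,\dots,w_i\})$ and $s_i=\rho(\{w_1,\dots,w_i,z\})$, so that $r_0=0$. The first step deletes the inserted letter of $w^{(i)}$ with probability $s_i-r_i$. Moreover,

$$W(w^{(i)})=\prod_{j=1}^i r_j^{-1}\prod_{j\ge i}s_j^{-1}.$$

Let $U_i=\prod_{j=1}^i r_j^{-1}\prod_{j>i}s_j^{-1}$ and $U_{-1}=0$. Then $s_iW(w^{(i)})=U_i$ and $r_iW(w^{(i)})=U_{i-1}$. Since $U_i=W(w)$ once $i$ passes the first blank of $w$, telescoping gives

$$\sum_{i\ge0}(s_i-r_i)\,W(w^{(i)})=W(w).\tag{5}$$

Under $\nu$, the letter in position $i+1$ is independent of the word formed by the other letters, and that word has law $\nu$. Let $w'$ be the word left after the first step. For every measurable set $B$ of words, Equation 5 yields

$$\Pr(D_1=z,\ w'\in B)=\frac{x_z}{Z}\,\mathbb E_\nu\Big[\mathbf 1_B(w)\sum_{i\ge0}(s_i-r_i)W(w^{(i)})\Big]=x_z\,\tilde\nu(B).$$

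So $D_1$ is a draw from $x$, and $w'$ is independent of $D_1$ and has law $\tilde\nu$. The claim follows by induction. ■

**Theorem 7** *For every $x\in\mathcal P$ there is a distribution over permutations such that $\mathbb E_\mu[V_g(\mu,l)]\ge\mathbb E[g(R_l(x))]$ for all $l$ and all monotone $g$, submodular or not.*

**Proof** Lemmas 5 and 6 give such a distribution for $(1-\delta)x$. The distributions over permutations of $Q$ form a compact set, so we can take a limit point as $\delta\to0$. Both sides of the inequality are continuous. ■

In particular, every rule that picks a query from $C_t$ by a fixed lottery depending on $C_t$ is dominated by a random list, for all monotone utilities at once.

### 2.3. The Price of a Fixed Permutation

We can now determine exactly how much is lost by never reordering the queries.

**Theorem 8** *For every monotone submodular $g$, every $P_c$, and all positive integers $k,l$, there is a permutation $\mu$ with*

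$$V_g(\mu,l)\ge\big(1-(1-1/k)^l\big)\,\mathrm{OPT}_g(k)\ge\big(1-e^{-l/k}\big)\,\mathrm{OPT}_g(k).$$

*For no pair $k,l$ can the first factor be increased, even on coverage functions for which the greedy policy attains $\mathrm{OPT}_g(k)$.*

**Proof** By Lemma 4 and Theorem 7, a random permutation satisfies the bound in expectation. Hence some permutation satisfies it.

For tightness we use a *group instance*. There are $m$ groups of $M$ queries each, with weights $c_1,\dots,c_m$, and $g(S)$ is the total weight of the groups that $S$ meets. Each $C_t$ contains one independent, uniformly random query from every group. For a permutation $\mu$, let $y_i$ be the probability that $\sigma(\mu,C)$ lies in group $i$, so that $\sum_iy_i=1$.

With probability at least $1-ml^2/M$, the sets $C_1,\dots,C_l$ are pairwise disjoint. In that case the policy asks $\sigma(\mu,C_t)$ at every step. Therefore

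$$V_g(\mu,l)\le\sum_{i=1}^m c_i\big(1-(1-y_i)^l\big)+o(1)\tag{6}$$

as $M\to\infty$, uniformly in $\mu$. Take $m=k$ and $c_i=1/k$. The greedy policy earns 1 in $k$ steps. By concavity, the sum in Equation 6 is at most $1-(1-1/k)^l$. ■

The last instance also shows that the obvious list fails. Ordering $Q$ greedily, without regard to availability, lists one query from each group and may then list the rest group by group. In $k$ steps this list earns only $1/k+o(1)$.

### 2.4. Extension to Unknown Availability

We now assume that $0\le g\le1$, that $g$ is given by a value oracle, and that we can only sample from $P_c$. For $y\in\mathbb R^Q_{\ge0}$, let $\mathrm{Poi}(y)$ contain each query $q$ independently with probability $1-e^{-y_q}$.

Algorithm 1 first finds good rates by the continuous greedy method of Calinescu et al. (2011) (lines 3–7). It then writes a word of independent letters (line 8) and rehearses the word process on simulated workers for a random length of time (line 9).

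The vector $y$ is stored implicitly. To draw from $y/l$, pick $i\in\{1,\dots,T\}$ uniformly and return $\sigma(\mu_i,C)$ for a fresh sample $C$, or $\bot$ if $\mu_i$ is not yet defined. Thus $y/l\in\mathcal P$ holds exactly, although $P_c$ is unknown. A Poisson number of these draws, with mean $l$, gives a sample of $\mathrm{Poi}(y)$.

> **Algorithm 1** Computing a Fixed Permutation
>
> 1. **Input:** queries $Q$; utility $g$; sampler for $P_c$; horizon $l$; accuracy $0<\epsilon<1$
> 2. $T\leftarrow\lceil4l^2/\epsilon\rceil$; $\ \delta\leftarrow\epsilon/(4l)$; $\ N\leftarrow\lceil8n\ln(1/\delta)/\epsilon^2\rceil$; $\ y\leftarrow0$
> 3. **for** $i=1$ to $T$ **do**
> 4. &emsp;Estimate $\mathbb E[g(q|\mathrm{Poi}(y))]$ for each $q$ by a sample mean, to within $\epsilon/(8l)$
> 5. &emsp;Let $\mu_i$ sort the queries by decreasing estimate
> 6. &emsp;$y\leftarrow y+(l/T)\,x^{\mu_i}$
> 7. **end for**
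> 8. Write independent draws from $x=(1-\delta)y/l$ until $Nl$ blanks have appeared
> 9. Pick $j\in\{0,\dots,N-1\}$ uniformly, and run the word process on $jl$ samples from $P_c$
> 10. **return** $\mu(w)$, where $w$ is the remaining word

The rehearsal need not bring the word close to equilibrium. It suffices that the equilibrium gives every event at least $\delta^n$ times its probability under our starting distribution.

**Lemma 9** *For every $x\in(1-\delta)\mathcal P$, lines 8–10 return a permutation with*

$$\mathbb E_\mu[V_g(\mu,l)]\ge\mathbb E[g(R_l(x))]-\sqrt{n\ln(1/\delta)/(2N)}.$$

**Proof** The first $Nl$ deletions occur no later in the word than its $Nl$-th blank, so we may regard them as deletions from an infinite word with law $\nu$. Let $Y_j=g(\{D_{jl+1},\dots,D_{jl+l}\})$, and let $\bar Y$ be the average of $Y_0,\dots,Y_{N-1}$. The real workers continue the word process where the rehearsal stops, and at least $l$ blanks remain at that point. So Lemma 5 gives $\mathbb E_\mu[V_g(\mu,l)]\ge\mathbb E_\nu[\bar Y]$.

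Put $Y^*=\mathbb E[g(R_l(x))]$. For $\theta>0$,

$$e^{\theta(Y^*-\mathbb E_\nu[\bar Y])}\le\mathbb E_\nu\big[e^{\theta(Y^*-\bar Y)}\big]\le Z\,\mathbb E_{\tilde\nu}\big[e^{\theta(Y^*-\bar Y)}\big]\le\delta^{-n}e^{\theta^2/(8N)}.$$

The first step is Jensen's inequality, and the second uses $W\ge1$. The third uses Lemma 6 and Hoeffding's lemma, since under $\tilde\nu$ the $Y_j$ are independent, lie in $[0,1]$, and have mean $Y^*$. Take $\theta=\sqrt{8Nn\ln(1/\delta)}$. ■

**Theorem 10** *Algorithm 1 runs in expected time polynomial in $n$, $l$ and $1/\epsilon$. For every $k$, its output satisfies $\mathbb E_\mu[V_g(\mu,l)]\ge(1-e^{-l/k})\,\mathrm{OPT}_g(k)-\epsilon$.*

**Proof** With polynomially many samples, all estimates in line 4 are accurate with probability at least $1-\epsilon/8$. The word has expected length at most $Nl/\delta$. This proves the time bound.

Assume that the estimates are accurate. The function $\Phi(y)=\mathbb E[g(\mathrm{Poi}(y))]$ has partial derivatives $\mathbb E[g(q|\mathrm{Poi}(y))]$, and its second partial derivatives lie in $[-1,0]$. Let $y^i$ be the vector after iteration $i$. For every $x^*\in\mathcal P$,

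$$\Phi(y^i)\ge\Phi(y^{i-1})+\frac lT\sum_qx^*_q\,\mathbb E[g(q|\mathrm{Poi}(y^{i-1}))]-\frac{3\epsilon}{8T}.\tag{7}$$

Equation 7 follows from Taylor's formula and Equation 1 applied to the estimates. The estimation error costs at most $\epsilon/(4T)$, and the second-order term costs at most $l^2/(2T^2)\le\epsilon/(8T)$.

By Equations 2 and 7, the gaps $u_i=\mathrm{OPT}_g(k)-\Phi(y^i)$ satisfy $u_i\le(1-\frac{l}{kT})u_{i-1}+\frac{3\epsilon}{8T}$. Hence the final $y$ has $\Phi(y)\ge(1-e^{-l/k})\,\mathrm{OPT}_g(k)-3\epsilon/8$.

By submodularity, $\mathbb E[g(R_j(y/l))]$ is concave in $j$, so Jensen's inequality gives $\mathbb E[g(R_l(y/l))]\ge\Phi(y)$. Scaling the rates by $1-\delta$ loses at most $l\delta=\epsilon/4$. Lemma 9 loses at most $\epsilon/4$, and the chance of inaccurate estimates loses at most $\epsilon/8$. ■

### 2.5. Extension to Unknown Horizons

Unlike the greedy policy, our list depends on the horizon. This is unavoidable. Let $\lambda(K)$ be the largest factor such that every instance has a random permutation with $\mathbb E_\mu[V_g(\mu,k)]\ge\lambda(K)\,\mathrm{OPT}_g(k)$ for all $k\le K$.

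**Theorem 11** *As $K\to\infty$, $\lambda(K)=\Theta(\log\log K/\log K)$.*

**Proof** For the lower bound, let $J$ be the least integer with $J^J\ge K$. Let $x$ be the average of the rate vectors of the optima for horizons $1,J,\dots,J^{J-1}$. Given $k\le K$, choose $i<J$ with $J^i\le k\le J^{i+1}$. Equation 2 gives $\sum_qx_q\,g(q|S)\ge(\mathrm{OPT}_g(J^i)-g(S))/J^{i+1}$. As in Lemma 4,

$$\mathbb E[g(R_k(x))]\ge\big(1-e^{-k/J^{i+1}}\big)\mathrm{OPT}_g(J^i)\ge\frac{k}{2J^{i+1}}\mathrm{OPT}_g(J^i)\ge\frac{\mathrm{OPT}_g(k)}{4J}.$$

The last step uses $\mathrm{OPT}_g(k)\le\lceil k/J^i\rceil\,\mathrm{OPT}_g(J^i)$, which holds by subadditivity. Now apply Theorem 7.

For the upper bound, let $J\ge2$ be the largest integer with $J^{2J}\le K$. Take a group instance with classes $j=1,\dots,J$, where class $j$ has $J^{2j}$ groups of weight $J^{-j}$. For any random permutation, some class $j$ contains $\sigma(\mu,C)$ with probability at most $1/J$. Let $k=J^{2j}$, so that $\mathrm{OPT}_g(k)\ge J^j$.

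Take the expectation of Equation 6 with $l=k$. The earlier classes have total weight at most $2J^{j-1}$. Since $1-(1-y)^k\le ky$, class $j$ contributes at most $J^{j-1}$, and so do all later classes together. The ratio is at most $4/J+o(1)$. ■

### 2.6. Extension to Adaptive Submodular Utilities

We next let the benchmark react to the answers. Following Golovin and Krause (2011), a random realization $\phi$ with a known prior assigns one of finitely many answers to each query, and the utility is $f(S,\phi)\ge0$. For a partial realization $\psi$, let

$$\Delta(q|\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup\{q\},\phi)-f(\mathrm{dom}(\psi),\phi)\,\big|\,\psi\big].$$

The function $f$ is *adaptive monotone* if $\Delta\ge0$. It is *adaptive submodular* if $\Delta(q|\psi')\le\Delta(q|\psi)$ whenever $\psi'$ extends $\psi$. We impose both conditions on whole queries. Let $A(k)$ be the value of an optimal $k$-step adaptive policy.

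One permutation is not enough in this generality. Suppose that all queries are always available, every answer reveals a uniformly random $k$-subset $X$ of $Q$, and $f(S,\phi)=\mathbf 1[S\ne\emptyset]+|S\cap X|$. Both conditions hold and $A(k)\ge k$, but a fixed list earns $1+k^2/n$.

Esfandiari et al. (2021) show that polylogarithmically many rounds of observations suffice when all queries are available. With varying query sets, a few rounds suffice even though all workers in a round share one list. The proof is in Appendix A.

**Theorem 12** *Let $f$ be adaptive monotone and adaptive submodular, $n\ge2$, and $0<\epsilon\le1/4$. For every $k$ there is a $k$-step policy that posts at most $\lceil1/\epsilon\rceil\lceil\epsilon^{-1}\ln n\rceil$ permutations, at predetermined times, and has expected utility at least $(1-1/e-4\epsilon)A(k)$.*

## 3. Application: Multi-Label Learning from a Posted List

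In the application studied by Fern et al. (2017), a query is an example together with the subset of labels that an expert can supply. Its answer is the vector of those labels. The objective is the policy Gibbs error (Cuong et al., 2013), which is the expected prior mass of the labelings that the answers rule out. We show that here a list made before any label is seen competes with every adaptive policy.

Let $p$ be an arbitrary prior over labelings, and let $\phi,\phi'$ be independent samples from $p$. The Gibbs error of a policy is the probability that $\phi'$ disagrees with $\phi$ on some query that the policy asks under $\phi$. For a fixed permutation it equals $V_g(\mu,l)$, where

$$g(S)=\Pr\big(\phi(q)\ne\phi'(q)\text{ for some }q\in S\big)$$

is a coverage function. Let $G$ be the largest Gibbs error of a $k$-step adaptive policy, which may even know $C_1,\dots,C_k$ in advance. Let $x^*\in\mathcal P$ be the rate vector of that policy. The next lemma takes the place of Equation 2.

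**Lemma 13** *For every $S\subseteq Q$ and $0\le\alpha\le1$, $\ k\sum_qx^*_q\,g(q|S)\ge2\alpha\,(G-g(S))-\alpha^2G$.*

**Proof** For a set $B$ of labelings, let $d_q(B)=\Pr(\phi,\phi'\in B,\ \phi(q)\ne\phi'(q))$. If $p_o$ is the mass of the labelings in $B$ that answer $o$ to $q$, and $s=\sum_op_o$, then $d_q(B)/p(B)=s-\sum_op_o^2/s$. The derivative of this expression in $p_o$ is at least $(1-p_o/s)^2\ge0$. So $d_q(B)/p(B)$ is monotone in $B$. This is the adaptive submodularity of version space reduction (Golovin and Krause, 2011).

The answers to $S$ partition the support of $p$ into cells $c$, and $g(q|S)=\sum_cd_q(c)$. Let $\gamma_c$ be the probability that $\phi,\phi'\in c$ and the optimal policy distinguishes them. Then

$$\gamma_c\le p(c)^2,\qquad\sum_c\gamma_c\ge G-g(S),\qquad\sum_cp(c)(1-p(c))=g(S).\tag{8}$$

Given the sets $C_t$, the optimal policy is a decision tree, which we may assume repeats no query. Identify a node $v$ with the labelings that reach it, and let $q_v$ be its query. A distinguished pair is split at exactly one node, so

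$$\gamma_c=\mathbb E\sum_vd_{q_v}(c\cap v)\le\mathbb E\sum_v\frac{p(v)}{p(c)}\,d_{q_v}(c)=\frac{k}{p(c)}\sum_qx^*_q\,d_q(c).$$

The inequality uses the monotonicity above and $p(c\cap v)\le p(v)$. Hence $k\sum_qx_q^*\,g(q|S)\ge\sum_cp(c)\gamma_c$. Since $p(c)\ge2\alpha-\alpha^2/p(c)$,

$$p(c)\gamma_c\ge(2\alpha-\alpha^2)\gamma_c-\alpha^2\gamma_c\frac{1-p(c)}{p(c)}\ge(2\alpha-\alpha^2)\gamma_c-\alpha^2p(c)(1-p(c)).$$

Summing over the cells and using Equation 8 proves the lemma. ■

**Theorem 14** *For every prior, every $P_c$, and all $k,l$, Algorithm 1 returns a permutation whose expected $l$-step Gibbs error is at least $\frac{l}{k+l}G-\epsilon$. It needs only samples from $p$ and $P_c$. Some permutation has Gibbs error at least $\frac{l}{k+l}G$.*

**Proof** The estimates in line 4 can be computed from sampled pairs $\phi,\phi'$. Assume that they are accurate and that $G>0$. Let $u_i=G-\Phi(y^i)\le G$. Average Lemma 13 over $S=\mathrm{Poi}(y^{i-1})$, with $\alpha=\max(u_{i-1},0)/G$. Equation 7 then gives

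$$u_i\le\beta(u_{i-1})+\frac{3\epsilon}{8T},\qquad\text{where }\ \beta(u)=u-\frac{l}{kT}\cdot\frac{\max(u,0)^2}{G}.$$

Since $T\ge2l$, the map $\beta$ is nondecreasing and 1-Lipschitz on $(-\infty,G]$. Hence $u_T\le v_T+3\epsilon/8$, where $v_0=G$ and $v_i=\beta(v_{i-1})$. Moreover $1/v_i\ge1/v_{i-1}+l/(kTG)$, so $v_T\le Gk/(k+l)$. The remaining losses are as in Theorem 10. The last claim follows by letting $\epsilon\to0$, as there are finitely many permutations. ■

The factor in Theorem 14 cannot be raised above $1-(1-1/k)^l$. To see this, take the group instance with $k$ groups and one binary label per query. With probability $1-\eta$ all labels are 0, and otherwise exactly the labels of one uniformly random group are 1. If $S$ meets $j$ groups, then $g(S)=2\eta j/k+O(\eta^2)$, so Equation 6 applies as $\eta\to0$.

## 4. Conclusions

We showed that under i.i.d. availability a single posted list has the same $1-1/e$ guarantee for submodular set functions as greedy re-ranking. The constant is exact, and it can be approached efficiently from samples. Against policies that adapt to the answers, one list is within a factor of two for the Gibbs error, and logarithmically many lists suffice in general. We did not determine the best constant for the Gibbs error, which for $l=k$ and large $k$ lies between $1/2$ and $1-1/e$. It is also open whether one list achieves $1-1/e$ when the available sets are independent but not identically distributed.

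## Appendix A. Proof of Theorem 12

**Proof** Let $H=\lceil1/\epsilon\rceil$ and $L=\lceil\epsilon^{-1}\ln n\rceil$. If $k\le HL$, we sort by marginal benefit at every step, which earns at least $(1-1/e)A(k)$ (Fern et al., 2017, Theorem 14). Otherwise, choose positive integers $b_1,\dots,b_H$ that differ by at most one and sum to $\lfloor k/L\rfloor$. Phase $i$ consists of $L$ rounds of $b_i$ steps. Leftover steps use the last permutation.

*The policy.* The policy keeps a record $\psi_j$ of some of its observations, with $\psi_0$ empty. In round $j$, of length $b$, let $g_j(S)$ be the expected gain from adding $S$ to $\mathrm{dom}(\psi_{j-1})$, given $\psi_{j-1}$. This function is monotone and submodular, because $g_j(q|S)$ is the expected marginal benefit of $q$ after $S$ has also been observed. Let $x_j$ maximize $\mathbb E[g_j(R_b(x))]$ over $x\in(1-\epsilon)\mathcal P$.

The policy draws a fresh word $w$ from the law $\tilde\nu$ for $x_j$ and posts $\mu(w)$. It adds to the record only the answers to $D_1,\dots,D_b$, which it knows by Lemma 5. By Lemma 6, these queries are independent draws from $x_j$, given $\phi$ and the earlier rounds.

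Put $F_j=\mathbb E[f(\mathrm{dom}(\psi_j),\phi)]$. Once the sets $C_t$ and the internal randomness are fixed, the record is produced by a deterministic adaptive policy, and it determines all unrecorded queries. By adaptive monotonicity, the true expected utility is at least $F_{HL}$.

*Gain in one round.* Let $a_j(q)=\Delta(q|\psi_j)$ and $\bar a_j=\mathbb E[a_j|\psi_{j-1}]$. The gradient of $\mathbb E[g_j(R_b(x))]$ at $x_j$ is $b\,m$, where $m_q=\mathbb E[g_j(q|R_{b-1}(x_j))]\ge\bar a_j(q)$. First-order optimality and Equation 1 give $\langle x_j,m\rangle=(1-\epsilon)h(m)$. This is the expected gain of the last draw, and each earlier draw gains at least as much. Thus

$$F_j-F_{j-1}\ge(1-\epsilon)\,b\,\mathbb E[h(\bar a_j)].\tag{9}$$

*Distance to the optimum.* After $\psi_j$, run an optimal policy from scratch on $k$ fresh available sets $C'_1,\dots,C'_k$. By adaptive monotonicity, applied to the two runs in the opposite order, their union has value at least $A(k)$. By adaptive submodularity, new step $t$ has conditional expected gain at most $\max_{q\in C'_t}a_j(q)$. Hence

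$$A(k)\le F_j+k\,\mathbb E[h(a_j)].\tag{10}$$

*Gain in one phase.* Number the rounds of a phase $1,\dots,L$, and fix $C\subseteq Q$. Define

$$B_j=\Big(\frac1n\sum_{q\in C}a_j(q)^j\Big)^{1/j},\qquad M_j=\max_{q\in C}\bar a_j(q).$$

Since $0\le a_j\le a_{j-1}$, we have $\mathbb E[B_j^j|\psi_{j-1}]\le B_{j-1}^{j-1}M_j$, where $B_0=1$. Jensen's inequality and the AM–GM inequality give

$$j\,\mathbb E[B_j|\psi_{j-1}]\le(j-1)B_{j-1}+M_j.$$

Take expectations and sum over $j$. Using $B_L\ge n^{-1/L}\max_{q\in C}a_L(q)$ and averaging over $C\sim P_c$, we get

$$\sum_{j=1}^L\mathbb E[h(\bar a_j)]\ge L\,n^{-1/L}\,\mathbb E[h(a_L)].\tag{11}$$

Equations 9–11 show that $F_L-F_0\ge z_i(A(k)-F_L)$ in phase $i$, where $z_i=(1-\epsilon)n^{-1/L}Lb_i/k$. So the gap to $A(k)$ after the phase is at most $(1+z_i)^{-1}$ times the gap before it. Our parameters give $z_i\le2\epsilon$ and $\sum_iz_i\ge(1-\epsilon)^3$. Therefore $\sum_i\ln(1+z_i)\ge(1-\epsilon)^4\ge1-4\epsilon$, and the final gap is at most $e^{-(1-4\epsilon)}A(k)\le(1/e+4\epsilon)A(k)$. ■

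## References

I. Adan, A. Bušić, J. Mairesse, and G. Weiss. Reversibility and further properties of FCFS infinite bipartite matching. *Mathematics of Operations Research*, 43(2):598–621, 2018.

G. Aggarwal, G. Goel, C. Karande, and A. Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In *SODA*, 2011.

S. A. Berezner, C. F. Kriel, and A. E. Krzesinski. Quasi-reversible multiclass queues with order independent departure rates. *Queueing Systems*, 19:345–359, 1995.

P. J. Burke. The output of a queuing system. *Operations Research*, 4(6):699–704, 1956.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

N. V. Cuong, W. S. Lee, N. Ye, K. M. A. Chai, and H. L. Chieu. Active learning for probabilistic hypotheses using the maximum Gibbs error criterion. In *NIPS*, 2013.

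J. P. Dickerson, K. A. Sankararaman, A. Srinivasan, and P. Xu. Balancing relevance and diversity in online bipartite matching via submodularity. In *AAAI*, 2019.

H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. In *COLT*, 2021.

A. Fern, R. Goetschalckx, M. Hamidi-Haines, and P. Tadepalli. Adaptive submodularity with varying query sets: An application to active multi-label learning. In *ALT*, PMLR 76:577–592, 2017.

K. Gardner and R. Righter. Product forms for FCFS queueing models with arbitrary server-job compatibilities: An overview. *Queueing Systems*, 96:3–51, 2020. arXiv:2006.05979.

D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

M. Kapralov, I. Post, and J. Vondrák. Online submodular welfare maximization: Greedy is optimal. In *SODA*, 2013.

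R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.

M. Mahdian and Q. Yan. Online bipartite matching with random arrivals: An approach based on strongly factor-revealing LPs. In *STOC*, 2011.
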